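# Moment Closure as an Optimal Deterministic State-Space Model: Matching Lower Bounds for Autoregressive Point-Processes with Slow History Filters

Claude

*Autonomous unpublished manuscript*

**Keywords:** Point processes, Moment closure, State-space models, Lower bounds

## Abstract

Moment closure converts an autoregressive point-process generalized linear model (PPGLM) into a deterministic latent state-space model. For a history filter of dimension $d$, the Gaussian closure of Rule and Sanguinetti (2018) carries $d(d+3)/2$ latent variables. We ask whether any other deterministic model could be smaller or more accurate. We consider a neuron whose history filter is a stable linear system of minimal dimension $d$. The link is exponential, and is capped above the mean-field range unless the filter is refractory or inhibitory. The filter is slow and weak, so that it averages over order $1/\varepsilon$ spikes. We measure the worst-case error in the trial-averaged firing rate, over bounded stimuli and a fixed number of filter time constants. Let $D_k=\binom{d+k}{k}-1$. We prove that, as $\varepsilon\to0$, the best model with $n$ states depending continuously on the stimulus has error of exact order $\varepsilon^k$ whenever $D_k\le n<D_{k+1}$. Cumulant closure attains this order. In particular, no model with fewer states than the Gaussian closure improves on the order of mean-field. We also show that every accurate latent state encodes the cumulants of the spiking history, determine the number of bits such a state needs, and extend the results to generic fully connected networks.

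## Introduction

A recurring aim in computational neuroscience is to summarize noisy spiking by a few variables that obey differential equations. Autoregressive PPGLMs describe spiking directly, through the effect of each spike on later firing (Truccolo et al., 2005). Latent state-space models (SSMs) describe it through hidden dynamics, often learned from data (e.g. Smith and Brown 2003; Sussillo et al. 2016). Rule and Sanguinetti (2018) connected the two. They projected the spiking history of a PPGLM onto $d$ variables and closed the moment equations at second order. The result is an SSM whose latent states are the mean and covariance of the history.

This construction is not obviously economical. It raises the number of states from $d$ to $d(d+3)/2$, although all of them are driven by one stimulus and read out through one firing rate. One might hope to keep only part of the covariance, or to learn a better closure of the same size, or to find latent variables that are more efficient than moments.

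Earlier work measures the accuracy of particular schemes. Mean-field limits are well understood (Kurtz, 1970; Delattre et al., 2016), and fluctuation corrections have been derived for spiking networks (Buice et al., 2010; Ocker et al., 2017). For monostable chemical systems, Grima (2012) showed that closures of increasing order reproduce successive terms of the system-size expansion. Refined mean-field approximations come with rigorous error bounds (Gast et al., 2019; Allmeier and Gast, 2021). These results do not limit what a different model of the same size could do. Lower bounds on dimension are known in other settings, including linear input-output systems (Unger and Gugercin, 2018; Song, 2026) and parametric differential equations (Franco et al., 2021; Rim and Welper, 2023). We know of none that identifies the state dimension needed for fluctuation corrections.

In this letter, we determine that dimension at every order, for exponential-link PPGLMs with slow, finite-dimensional filters on a finite time horizon. Our lower bounds allow any deterministic dynamics that depend continuously on the stimulus, with any readout. They match the accuracy of moment closure. The proof shows that feedback makes every cumulant of the history both steerable by the stimulus and visible in the future firing rate. For a single neuron, this requires no genericity assumption on the filter. We illustrate the result on an adapting neuron whose time constants appear, at first sight, to make one state redundant.

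## Results

We first define the process, the competing models, and closures of arbitrary order. We then state three properties of the closure, which are proved in the appendices, and deduce the lower bounds from them. We end with networks and a case study.

### PPGLMs with slow history filters

Let the history filter be $H(\tau)=\beta^\top e^{-A\tau}C$, with $A\in\mathbb R^{d\times d}$ and $C,\beta\in\mathbb R^d$. We assume that the filter is *stable*: all eigenvalues of $A$ have positive real part. We also assume that it is *minimal*: the vectors $A^jC$ span $\mathbb R^d$, and so do the vectors $(A^\top)^j\beta$. Every nonzero finite sum of decaying exponentials, alpha functions and damped oscillations has such a representation.

Fix $T>0$ and $I_-<I_+$. A *stimulus* is a piecewise continuous function $I:[0,T]\to[I_-,I_+]$. We write $u=e^I$ and $u_\pm=e^{I_\pm}$. For $0<\varepsilon\le1$, the spike count $N$ has intensity $\lambda/\varepsilon$, where

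$$
dz=-Az\,dt+\varepsilon C\,dN,\qquad z(0)=0,\qquad \lambda(t)=u(t)\,\varphi\big(\beta\cdot z(t^-)\big).\tag{1}
$$

With $\varphi=\exp$, this is the basis-projected PPGLM of Rule and Sanguinetti (2018, Eq. 20) with filter $\varepsilon H(\varepsilon\tau)$ and input $I(\varepsilon t)$, viewed on the timescale of the filter. When $1/\varepsilon$ is an integer, it also describes $1/\varepsilon$ identical neurons with couplings $\varepsilon H$. Slow timescales and weakly coupled populations are the two regimes for which those authors proposed their approximation.

The mean-field path solves $\dot m=-Am+Cu\,e^{\beta\cdot m}$, with $m(0)=0$. An exponential link is explosive when $H(0)>0$ (Bielecki et al., 2025), so some restriction is needed. We assume one of the following.

**(a)** $\varphi(x)=e^x$, and the filter is refractory ($H(0)<0$) or inhibitory ($H\le0$).

**(b)** $\varphi(x)=e^{\min(x,x_{\max})}$, and for every stimulus the mean-field path exists on $[0,T]$ with $\beta\cdot m\le x_{\max}-1$.

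Case (a) includes refractoriness followed by arbitrarily strong excitation. The quantity to be predicted is the trial-averaged rate $r(t;I)=\langle\lambda(t)\rangle$.

All estimates below hold for sufficiently small $\varepsilon$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed data, including the order $k$. They never depend on $\varepsilon$, the stimulus, or the competing model.

### Deterministic latent state-space models

Fix a time $t_0\in(0,T)$, and split each stimulus into its *past* on $[0,t_0)$ and its *future* on $[t_0,T]$. An *$n$-state model* consists of:

- an encoder $E$ from pasts to $\mathbb R^n$, continuous in the supremum norm;
- an arbitrary readout that maps the encoded state, the future, and a time $t\in[t_0,T]$ to a prediction $\hat r(t;I)$.

Its error is $\sup_I\sup_{t_0\le t\le T}|r-\hat r|$. Let $e_n(\varepsilon)$ be the infimum of the error over all $n$-state models.

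This class contains every system $\dot x=f(x,I,t)$, $\hat r=h(x,I,t)$ on $\mathbb R^n$ with a fixed initial state, provided that $f$ is continuous and locally Lipschitz in $x$, and that solutions exist on $[0,T]$. It thus contains neural mass models, moment closures and deterministic recurrent networks. A model may depend on $\varepsilon$ in any way, and its Lipschitz constants need not stay bounded.

For two pasts $I,I'$, let $\rho(I,I')$ be the supremum of the absolute difference between their true rates, over all common futures and all $t\in[t_0,T]$. If a model has error $\delta$, then

$$
E(I)=E(I')\quad\Longrightarrow\quad\rho(I,I')\le2\delta.\tag{2}
$$

### Moment closure of arbitrary order

Let $\mathcal P_k$ be the space of real polynomials on $\mathbb R^d$ of degree at most $k$ with zero constant term. Its dimension is

$$D_k=\binom{d+k}{k}-1.$$

We use the Euclidean norm of the coefficients, and write $[\,\cdot\,]_k$ for Taylor truncation at degree $k$. The cumulants of $z(t)$ through order $k$ are encoded by $K^*_k(\eta,t)=[\log\langle e^{\eta\cdot z(t)}\rangle]_k$.

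To obtain the closure, apply the generator of (1) with $\varphi=\exp$ to $e^{\eta\cdot z}$, and discard cumulants above order $k$. This defines a differential equation for $K\in\mathcal P_k$, with $K(\cdot,0)=0$:

$$
\partial_tK=\mathcal F_k(K):=-\eta^\top A\nabla K+u\left[\frac{e^{\varepsilon C\cdot\eta}-1}{\varepsilon}\,e^{K(\eta+\beta)-K(\eta)}\right]_k,\qquad \hat r=u\,e^{K(\beta)}.\tag{3}
$$

For $k=1$ this is mean-field. For $k=2$, put $K=\mu\cdot\eta+\frac12\eta^\top\Sigma\eta$ and $J=C\hat r\beta^\top-A$. Then (3) reads

$$
\dot\mu=-A\mu+C\hat r,\qquad \dot\Sigma=J\Sigma+\Sigma J^\top+\varepsilon\hat r\,CC^\top,\qquad \hat r=e^{I+\beta\cdot\mu+\frac12\beta^\top\Sigma\beta}.\tag{4}
$$

This is the Gaussian closure of Rule and Sanguinetti (2018, Eq. 22).

Cumulants of order $j$ are expected to have size $\varepsilon^{j-1}$ (Kubo et al., 1973). We therefore set $K(\eta)=\varepsilon^{-1}\psi(\varepsilon\eta)$, so that the parts of degree $j$ satisfy $K^{(j)}=\varepsilon^{j-1}\psi^{(j)}$. Then

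$$
\partial_t\psi=-\theta^\top A\nabla\psi+u\left[(e^{C\cdot\theta}-1)\exp\frac{\psi(\theta+\varepsilon\beta)-\psi(\theta)}{\varepsilon}\right]_k.\tag{5}
$$

The right sides of (3) and (5) extend analytically through $\varepsilon=0$. At $\varepsilon=0$, the last exponent in (5) is $\beta\cdot\nabla\psi$, and the system is triangular. Its linear part is the mean-field equation. For $j\ge2$, the part $\psi^{(j)}$ obeys an affine equation whose coefficients depend only on $u$ and on parts of lower degree.

The mean-field path is bounded uniformly over stimuli (Appendix A), so the same is true of $\psi$ at $\varepsilon=0$. By Gronwall's inequality, for small $\varepsilon$ the solution of (5) exists on $[0,T]$ and is uniformly bounded.

**Proposition 1 (accuracy).** *For each $k\ge1$, the closure (3) satisfies $|K-K_k^*|+|\hat r-r|\lesssim\varepsilon^k$ on $[0,T]$.*

This is the order suggested by the system-size expansion. Appendix A gives a proof that covers our unbounded intensities and time-varying stimuli.

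### Observing and steering the cumulants

Counting cumulants does not by itself give a lower bound. Some combinations of them might never affect the rate, and others might be tied together for every stimulus. The next two propositions exclude both possibilities. Write $K_I$ and $\psi_I$ for the states of (3) and (5) at time $t_0$ after the past $I$.

**Proposition 2 (observability).** *For each $k\ge1$ and all pasts $I,I'$,*

$$
|K_I-K_{I'}|\lesssim\rho(I,I')+\varepsilon^k,\qquad \rho(I,I')\lesssim|K_I-K_{I'}|+\varepsilon^k.
$$

**Proposition 3 (reachability).** *For each $k\ge1$ there is a closed ball $\mathcal B\subset\mathcal P_k$ of positive radius, independent of $\varepsilon$, with the following property. For every small $\varepsilon$ there is a continuous map $\chi\mapsto I_\chi$ from $\mathcal B$ to pasts such that $\psi_{I_\chi}=\chi$.*

These are proved in Appendices B and C.

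### The best possible error with $n$ states

**Theorem 1.** *Let the filter be stable and minimal, and assume (a) or (b). If $k\ge0$ and $D_k\le n<D_{k+1}$, then*

$$e_n(\varepsilon)\asymp\varepsilon^k\qquad\text{as }\varepsilon\to0.$$

*For $k\ge1$, the closure of order $k$ attains this order.*

*Proof.* For $k\ge1$, the closure has $D_k\le n$ states, and Proposition 1 gives the upper bound. For $k=0$, predict zero. The true rate is bounded by Proposition 1.

For the lower bound we use an antipodal argument, as in the theory of nonlinear widths (DeVore et al., 1989). Apply Propositions 2 and 3 at order $k+1$, and take any $n$-state model. The map $\chi\mapsto E(I_\chi)$ sends the sphere $\partial\mathcal B$, of dimension $D_{k+1}-1\ge n$, continuously into $\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points $\chi,\chi'$. Since $K^{(j)}=\varepsilon^{j-1}\psi^{(j)}$ with $j\le k+1$,

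$$|K_{I_\chi}-K_{I_{\chi'}}|\ge\varepsilon^k|\chi-\chi'|=\varepsilon^k\operatorname{diam}\mathcal B.$$

Proposition 2 gives $\varepsilon^k\lesssim\rho(I_\chi,I_{\chi'})+\varepsilon^{k+1}$. Hence $\rho(I_\chi,I_{\chi'})\gtrsim\varepsilon^k$, and (2) completes the proof. ∎

The Gaussian closure is therefore optimal in two senses. With one state fewer, every model has error at least of order $\varepsilon$, like mean-field. With more states, no model improves on order $\varepsilon^2$ until it has room for all the third cumulants.

### Accurate latent states contain the moments

Theorem 1 needs continuity of the encoder, since otherwise one real number could store the whole past. The next result does not need it.

**Theorem 2.** *Under the assumptions of Theorem 1, allow arbitrary encoders with values in any set.*

*(i) Fix $k\ge1$. For any model with error $\delta$, some function of its state equals the true cumulant polynomial $K_k^*(\cdot,t_0)$ to within $O(\delta+\varepsilon^k)$, for every past.*

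*(ii) Fix $\alpha>0$. The least number of bits in the state of a model with error at most $\varepsilon^\alpha$ is*

$$
\log_2(1/\varepsilon)\sum_{j\ge1}\binom{d+j-1}{j}\max(\alpha+1-j,\,0)\;+\;O(1).
$$

*Proof.* (i) For each value of the state, choose one past that produces it and report the cumulants of that past. By (2) and Propositions 1 and 2, any other past with the same state has cumulants within $O(\delta+\varepsilon^k)$ of these.

(ii) Fix an integer $k>\alpha$. The space $\mathcal P_k$ has $d_j=\binom{d+j-1}{j}$ coordinates of degree $j$. Since $\psi$ is bounded, the set of all $K_I$ lies in a box with sides of order $\varepsilon^{j-1}$ in those coordinates. By Proposition 3, it also contains such a box.

Partition the outer box into cubes of side $c\varepsilon^\alpha$. Encode a past by its cube, and predict with the true response to a representative past from that cube. For a small constant $c$, Proposition 2 bounds the error by $\varepsilon^\alpha$.

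Conversely, place a grid of spacing $c'\varepsilon^\alpha$ in the inner box. For a large constant $c'$, Proposition 2 gives $\rho>2\varepsilon^\alpha$ between pasts that realize distinct grid points. By (2), these pasts need distinct states. Both counts are of order $\prod_{j\le k}(1+\varepsilon^{j-1-\alpha})^{d_j}$, and taking logarithms gives the claim. ∎

The covariance has size $\varepsilon$. By part (i), any deterministic SSM with error $o(\varepsilon)$ must therefore hold the full covariance of the history, to leading order, in its state.

### Networks

Consider $M$ neurons with independently chosen stimuli $u_i=e^{I_i}$ and intensities $\lambda_i/\varepsilon$, where

$$
dz=-Az\,dt+\varepsilon\sum_iC_i\,dN_i,\qquad z(0)=0,\qquad \lambda_i=u_i\,\varphi(\beta_i\cdot z(t^-)).
$$

The coupling filters are $H_{li}(\tau)=\beta_l^\top e^{-A\tau}C_i$. We assume that $A$ is stable, that the vectors $A^jC_i$ together span $\mathbb R^d$, and that the vectors $(A^\top)^j\beta_i$ do too. The error of a model is now the largest error among the $M$ rates.

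Among the eigenvalues of $A$ with largest real part, let $a$ be the one with largest imaginary part. Let $\Pi$ be its spectral projection. We say that $H_{li}$ *contains the fastest mode* if $\beta_l^\top e^{-A\tau}\Pi C_i\not\equiv0$. For $M=1$ this follows from minimality.

**Theorem 3.** *Suppose that every $H_{li}$ contains the fastest mode. Suppose also that either $\varphi=\exp$ and all $H_{li}\le0$, or condition (b) holds for every $\beta_i\cdot m$. Then the conclusions of Theorems 1 and 2 hold for the network.*

The proof is in Appendix D. For example, let each neuron drive its own copy of a stable, controllable history basis of dimension $d_0$. For generic coupling weights, the spanning and fastest-mode conditions then hold with $d=Md_0$. Under the stated link condition, improving on the order of mean-field takes $Md_0(Md_0+3)/2$ states.

### Case study: adaptation on two timescales

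Take $H(\tau)=\beta_1e^{-\tau}+\beta_2e^{-2\tau}$ with scalars $\beta_1,\beta_2<0$, so that $A=\operatorname{diag}(1,2)$ and $C=(1,1)^\top$. If this filter were driven by a Poisson process with any deterministic rate, Campbell's theorem would give $\Sigma_{11}=\varepsilon\mu_2$ at all times. One of the five Gaussian states would be redundant. In the autoregressive model, (4) gives

$$
\frac{d}{dt}(\Sigma_{11}-\varepsilon\mu_2)=-2(\Sigma_{11}-\varepsilon\mu_2)+2\hat r\,(\Sigma\beta)_1,
$$

so feedback breaks the identity. Proposition 3 shows that no other identity, linear or nonlinear, takes its place at any order. The table lists the resulting state counts, together with those for a filter of dimension eight.

| Optimal error | Attained by | States, $d=2$ | States, $d=8$ |
|---|---|---|---|
| order $1$ | a constant | 0–1 | 0–7 |
| order $\varepsilon$ | mean-field | 2–4 | 8–43 |
| order $\varepsilon^2$ | Gaussian closure | 5–8 | 44–163 |
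| order $\varepsilon^3$ | third-order closure | 9–13 | 164–493 |

The conclusion fails for two nearby models. With a linear intensity $\lambda=u+\beta\cdot z$ and $H\ge0$, the equation for the mean is closed, so $d$ states are exact. With the exponential link but no forgetting ($d=1$, $A=0$, $C=1$, $\beta<0$), the process is a fixed birth process run on the clock $\int_0^tu$. That single state is then exact.

## Discussion

In this letter, we have found how far the state-space reduction of Rule and Sanguinetti (2018) can be improved in the slow regime. Its order of accuracy cannot be improved at its size, and its size cannot be reduced at its order of accuracy. The same holds for each higher cumulant closure. A diagonal or low-rank covariance approximation that stores fewer numbers loses a full order in the worst case. A learned closure of the same size can improve only the constant.

Those authors also suggested that some fitted latent models could be read as tracking statistical moments. Theorem 2 makes this a necessity in our setting: any sufficiently accurate deterministic model contains the moments, whatever its architecture. Their proposal to describe large populations by few latent variables is constrained by Theorem 3. The required dimension is set by the minimal dimension $d$ of the coupling filters, and it is quadratic in $d$ as soon as fluctuation effects are to be captured.

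Our methods come from nonlinear control theory (Sussmann and Jurdjevic, 1972; Hermann and Krener, 1977). Lie algebras have long been used to rule out exact finite-dimensional filters (Hazewinkel and Marcus, 1982), and here they give the dimension needed at each order of approximation. Zeng et al. (2016) related the recovery of moments in linear ensembles to polynomials that vanish on the observed directions. They found that ordinary observability is not enough. Appendix B takes the same viewpoint, and shows that exponential feedback supplies the missing directions.

The results have several limits. They are asymptotic in $\varepsilon$, with constants that depend on the filter, the horizon and the order. They concern the worst stimulus, so a narrow stimulus ensemble may admit a smaller model. They apply after the filter has been projected to finite dimension, and do not measure the error of that projection. Finally, they concern deterministic prediction from the stimulus. A single stochastic simulation, or a model that observes the spikes, needs only the $d$ variables $z$. The optimal error at fixed $\varepsilon$ as $n\to\infty$ remains open.

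## Appendix

### Appendix A: accuracy of the closure

**Exponential moments.** Let $\nu=\varepsilon N$, and construct $N$ by thinning a Poisson random measure. We claim that $\nu(T)\lesssim\varepsilon(1+P)$, where $P$ is Poisson with mean $O(1/\varepsilon)$. This is immediate when $\lambda$ is bounded, which covers case (b) and the case $H\le0$.

Suppose $H(0)<0$. Let $P$ count the atoms in $[0,T]\times[0,u_+/\varepsilon]$. It bounds the number of spikes that occur with $\beta\cdot z(s^-)\le0$. Before any explosion, integration by parts gives

$$\beta\cdot z(s^-)=H(0)\nu(s^-)+\int_0^sH'(s-\sigma)\nu(\sigma)\,d\sigma.$$

If $s$ is the last spike in $[0,t]$ with $\beta\cdot z(s^-)>0$, this identity gives $\nu(s^-)\lesssim\int_0^t\nu$. Whether or not such a spike exists, we obtain $\nu(t)\le c\int_0^t\nu+\varepsilon(1+P)$. Gronwall's inequality proves the claim and excludes explosion. Since $|z|\lesssim\nu(T)$, all exponential moments of $\nu(T)$ and $\sup_t|z|$ are bounded uniformly in $\varepsilon$.

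The mean-field path is bounded in the same way. Its rate is bounded in case (b) and when $H\le0$. When $H(0)<0$, put $\nu(t)=\int_0^tue^{\beta\cdot m}$ and use the last time $s\le t$ at which $\beta\cdot m(s)\ge0$. This gives $\nu(t)\le c\int_0^t\nu+u_+T$.

**Concentration.** The martingale $W=\varepsilon N-\int\lambda$ has quadratic variation $\varepsilon^2N$. The Burkholder–Davis–Gundy inequality gives $\langle\sup|W|^p\rangle\lesssim\varepsilon^{p/2}$ for every $p\ge2$. Also,

$$z-m=\int_0^t\Big(-A(z-m)+Cu\big(\varphi(\beta\cdot z)-\varphi(\beta\cdot m)\big)\Big)ds+CW.$$

Up to the first time that $|z-m|>1$, Gronwall's inequality gives $|z-m|\lesssim\sup|W|$. That time therefore falls in $[0,T]$ only if $\sup|W|$ exceeds a fixed constant. This event has probability $O(\varepsilon^q)$ for every $q$, and on it we use Cauchy–Schwarz and the moment bounds. Writing $\mu=\langle z\rangle$, we conclude that

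$$|\mu-m|\lesssim\sqrt\varepsilon,\qquad\langle|z-\mu|^p\rangle\lesssim\varepsilon^{p/2}\quad(p\ge2).\tag{6}$$

**The true cumulants nearly solve a higher closure.** Put $L=2k-1$ and $K^*=K_L^*$. By (6), $K^*(\eta)=\mu\cdot\eta+\kappa(\sqrt\varepsilon\,\eta)$. Here $\kappa$ is the degree-$L$ cumulant polynomial of $(z-\mu)/\sqrt\varepsilon$, and it has bounded coefficients. Expanding $e^\kappa$ to degree $L$ gives

$$
e^{K^*(\eta)}=e^{\mu\cdot\eta}\sum_{j=0}^L\frac{\langle(\eta\cdot(z-\mu))^j\rangle}{j!}+O(\varepsilon^k)
$$

on bounded subsets of $\mathbb C^d$. By Cauchy's estimates, this relation may be differentiated in $\eta$.

For a multi-index $\omega$, apply $\partial^\omega$ at $\eta=\beta$. The main term becomes the expectation of the degree-$L$ Taylor polynomial of $z^\omega e^{\beta\cdot z}$ about $\mu$. We have $\varphi(\beta\cdot z)=e^{\beta\cdot z}$ in a ball of fixed radius around $\mu$. So this polynomial differs from $z^\omega\varphi(\beta\cdot z)$ by $O(|z-\mu|^{2k}e^{c|z|})$ everywhere. By (6) and the exponential moments,

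$$\langle z^\omega\varphi(\beta\cdot z)\rangle=\big(\partial^\omega e^{K^*}\big)(\beta)+O(\varepsilon^k),\qquad|\omega|\le L.\tag{7}$$

Let $\Xi=[\langle e^{\eta\cdot z}\rangle]_L=[e^{K^*}]_L$. Dynkin's formula for the monomials of degree at most $L$ reads

$$
\partial_t\Xi=-\eta^\top A\nabla\Xi+u\left[\frac{e^{\varepsilon C\cdot\eta}-1}{\varepsilon}\big\langle\varphi(\beta\cdot z)e^{\eta\cdot z}\big\rangle\right]_L.
$$

Substitute (7), multiply by $e^{-K^*}$, and truncate at degree $L$. The result is $\partial_tK^*=\mathcal F_L(K^*)+O(\varepsilon^k)$.

**Comparison.** View the solution $K$ of the order-$k$ closure as an element of $\mathcal P_L$. The degree-$j$ part of the expression in brackets in (3) is $\varepsilon^{j-1}$ times the corresponding part in (5), which is bounded. The parts with $k<j\le L$ are therefore $O(\varepsilon^k)$, and so $\partial_tK=\mathcal F_L(K)+O(\varepsilon^k)$.

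Both $K$ and $K^*$ start at zero and remain in a fixed bounded set. There $\mathcal F_L$ is Lipschitz, uniformly in $\varepsilon$ and $u$. Gronwall's inequality gives $|K-K^*|\lesssim\varepsilon^k$. Equation (7) with $\omega=0$ then gives $|r-\hat r|\lesssim\varepsilon^k$. This proves Proposition 1. ∎

### Appendix B: every cumulant is observable

For real $s$, put

$$\beta_s=e^{-A^\top s}\beta,\qquad C_s=e^{As}C.$$

By minimality, each family spans $\mathbb R^d$ as $s$ ranges over any open interval. Note that $C_s\cdot\beta_{s'}=H(s'-s)$, where $H$ is extended analytically to $\mathbb R$.

Define $\hat\rho$ like $\rho$, using the rate $\hat r$ of the order-$k$ closure. By Proposition 1, $|\rho-\hat\rho|\lesssim\varepsilon^k$. It therefore suffices to prove that $\hat\rho(I,I')\asymp|K_I-K_{I'}|$. The upper bound follows from Gronwall's inequality for (3).

**Reduction to a linear problem.** Suppose the lower bound fails. Then there are $\varepsilon_i\to0$ and pairs of pasts with states $K_i\ne K_i'$ such that $\hat\rho_i/|K_i-K_i'|\to0$. The states are bounded, and their nonlinear parts are $O(\varepsilon_i)$. Along a subsequence,

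$$K_i\to\mu\cdot\eta,\qquad K_i'\to\mu'\cdot\eta,\qquad\frac{K_i-K_i'}{|K_i-K_i'|}\to p\ne0.$$

Fix a future. The solutions from $K_i$ and $K_i'$ are uniformly bounded, so the limiting solutions of (3) at $\varepsilon=0$ exist on $[t_0,T]$. They are the linear polynomials given by the mean-field paths $m,m'$ started at $\mu,\mu'$.

Since $\hat\rho_i\to0$, these two paths have the same rate. Their difference then solves $\dot v=-Av$ with $\beta\cdot v\equiv0$. Minimality gives $\mu=\mu'$.

The output of (3) is continuously differentiable in the initial state and $\varepsilon$, near $(\mu\cdot\eta,0)$. Its derivative in the direction $p$ must therefore vanish, for every future and every $t$. With $\bar\lambda=ue^{\beta\cdot m}$, the linearized equation is $\dot p_t=(B_0+\bar\lambda B_1)p_t$ with $p_{t_0}=p$, where

$$B_0q=-\eta^\top A\nabla q,\qquad B_1q=(C\cdot\eta)\big(q(\eta+\beta)-q(\eta)\big).$$

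Both operators preserve $\mathcal P_k$, so no truncation occurs. The linearized output is $\bar\lambda\,p_t(\beta)$. Thus $p_t(\beta)=0$ for every future and every $t$.

**The zero set.** Choose a compact interval $\Lambda$ of positive length inside $(u_-e^{\beta\cdot\mu},u_+e^{\beta\cdot\mu})$. For a short time, any step function $\bar\lambda$ with values in $\Lambda$ arises from an admissible stimulus: solve $\dot m=-Am+C\bar\lambda$ and set $u=\bar\lambda e^{-\beta\cdot m}$. Hence

$$\big(e^{s_\ell(B_0+\lambda_\ell B_1)}\cdots e^{s_1(B_0+\lambda_1B_1)}p\big)(\beta)=0$$

for all $\lambda_i\in\Lambda$ and small $s_i\ge0$. Differentiate once in each $s_i$ at zero, and compare coefficients of the $\lambda_i$. It follows that every word in $B_0,B_1$, applied to $p$, vanishes at $\beta$.

Let $U$ be the span of these polynomials, including $p$ itself, and let $Z\subset\mathbb R^d$ be their common zero set. We have $(e^{sB_0}q)(\eta)=q(e^{-A^\top s}\eta)$. So $Z$ is invariant under $e^{A^\top s}$ for all real $s$, and it contains every $\beta_s$.

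If $\eta\in Z$ and $C\cdot\eta\ne0$, then $(B_1q)(\eta)=0$ for all $q\in U$ gives $\eta+\beta\in Z$. Applying this to $e^{A^\top s}\eta$ shows that

$$\eta\in Z,\quad C_s\cdot\eta\ne0\quad\Longrightarrow\quad\eta+\beta_s\in Z.\tag{8}$$

We claim that $Z$ contains every sum $\eta=\beta_{s_1}+\dots+\beta_{s_\ell}$. Assume this for a given $\ell\ge1$. The function $C_s\cdot\eta=\sum_jH(s_j-s)$ is analytic in $(s_1,\dots,s_\ell,s)$. It is not identically zero, because $H$ is not constant. So (8) gives $\eta+\beta_s\in Z$ for a dense set of parameters. Since $Z$ is closed, the claim holds for $\ell+1$.

In particular, $p$ vanishes on all positive integer combinations of $d$ linearly independent vectors $\beta_s$. A polynomial with this property is zero. This contradiction proves Proposition 2. ∎

### Appendix C: every cumulant can be steered

**Brackets.** For an entire function $F(z,\theta)$ with real Taylor coefficients and $F(z,0)=0$, define a vector field on $\mathcal P_k$ by

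$$X_F(\psi)=[F(\nabla\psi(\theta),\theta)]_k.$$

At $\varepsilon=0$, equation (5) is $\dot\psi=X_{G_A}+uX_G$, where

$$G_A=-\theta^\top Az,\qquad G=e^{\beta\cdot z}(e^{C\cdot\theta}-1).$$

The derivative of $X_F$ in the direction $\chi$ is $[F_z\cdot\nabla\chi]_k$. Since $F_z$ vanishes at $\theta=0$, terms of $\chi$ above degree $k$ would not affect this expression. For any two such functions $F,F'$, we therefore have

$$DX_F\,X_{F'}=\big[F_z\cdot F'_\theta+F_z^\top(\nabla^2\psi)F'_z\big]_k.$$

The Hessian terms cancel in the Lie bracket, which is

$$
[X_{F'},X_F]:=DX_F\,X_{F'}-DX_{F'}\,X_F=X_{\{F',F\}},\qquad\{F',F\}=F'_\theta\cdot F_z-F'_z\cdot F_\theta.
$$

Let $\mathcal L$ be the smallest vector space that contains $G$ and is invariant under $\{G_A,\cdot\}$ and $\{G,\cdot\}$.

**Lemma.** *The vectors $X_F(0)$, for $F\in\mathcal L$, span $\mathcal P_k$.*

*Proof.* For a polynomial $p(x)$ and a function $h(\theta)$, write $(p\mid h)=p(\partial_\theta)h(0)$. This pairing is nondegenerate on $\mathcal P_k$. For constant vectors $b$ and $c$, it satisfies

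$$(p\mid e^{c\cdot\theta}h)=(p(\cdot+c)\mid h),\qquad(p\mid b\cdot\nabla h)=((b\cdot x)\,p\mid h).\tag{9}$$

Let $\mathcal N$ be the space of $p\in\mathcal P_k\otimes\mathbb C$ with $(p\mid F(0,\cdot))=0$ for all $F\in\mathcal L$. We must show that $\mathcal N=0$. Suppose not. Let $j\ge1$ be the largest degree occurring in $\mathcal N$, and let $Q\ne0$ be the space of degree-$j$ homogeneous parts of its elements.

*Step 1: two identities.* Put

$$G_s(z,\theta)=G(e^{-As}z,e^{A^\top s}\theta)=e^{\beta_s\cdot z}(e^{C_s\cdot\theta}-1).$$

Then $\partial_sG_s=\{G_A,G_s\}$. So every $s$-derivative of $G_s$ at $s=0$ lies in $\mathcal L$. By the Jacobi identity, bracketing with such a derivative preserves $\mathcal L$.

For $p\in\mathcal N$ and $F\in\mathcal L$, the entire functions $s\mapsto(p\mid G_s(0,\cdot))$ and $s\mapsto(p\mid\{G_s,F\}(0,\cdot))$ thus have zero Taylor series, and vanish identically. We have

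$$\{G_s,F\}(0,\theta)=e^{C_s\cdot\theta}\,C_s\cdot F_z(0,\theta)-(e^{C_s\cdot\theta}-1)\,\beta_s\cdot F_\theta(0,\theta).$$

By (9), the two identities become

$$p(C_s)=0,\tag{10}$$

$$\big(R_s\mid F(0,\cdot)\big)=\big(p(\cdot+C_s)\mid C_s\cdot F_z(0,\cdot)\big),\tag{11}$$

where $R_s(x)=(\beta_s\cdot x)\big(p(x+C_s)-p(x)\big)$.

*Step 2: vector fields that preserve $Q$.* Each function of $s$ in (10) and (11) has a unique expansion as a finite sum $\sum_\gamma\pi_\gamma(s)e^{\gamma s}$, with polynomials $\pi_\gamma$. Let a superscript $-$ denote the sum of the terms with $\operatorname{Re}\gamma\le0$.

The right side of (11) is a polynomial in $C_s$ with no constant term. Its exponents are nonempty sums of eigenvalues of $A$, and by stability they have positive real part. Hence $(R_s^-\mid F(0,\cdot))=0$ for all $F\in\mathcal L$. The polynomial $R_s^-$ has degree at most $j$ and no constant term, so $R_s^-\in\mathcal N$.

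If $q$ is the degree-$j$ part of $p$, then the degree-$j$ part of $R_s$ is $(\Gamma_sx)\cdot\nabla q$, where $\Gamma_s=C_s\beta_s^\top$. Therefore

$$q\in Q\quad\Longrightarrow\quad(\Gamma_s^-x)\cdot\nabla q\in Q\quad\text{for all }s.\tag{12}$$

*Step 3: a common zero of $Q$.* Recall that $a$ is the eigenvalue of $A$ with largest real part, with ties broken by largest imaginary part, and that $\Pi$ is its spectral projection. Put $x_*=\Pi C$. Minimality gives $x_*\ne0$.

A sum of at most $j$ eigenvalues equals $ja$ only if it consists of $j$ copies of $a$. So the part of (10) with exponent $ja$ is $q(e^{As}x_*)$. Setting $s=0$ gives $q(x_*)=0$ for every $q\in Q$.

*Step 4: the fields span at that zero.* The exponents of

$$\Gamma_sx_*=(\beta^\top e^{-As}x_*)\,C_s$$

have the form $a'-a$, with $a'$ an eigenvalue. Their real parts are nonpositive, so $\Gamma_s^-x_*=\Gamma_sx_*$. By minimality the scalar factor is not identically zero, so it is nonzero on some interval. The vectors $\Gamma_s^-x_*$ therefore span $\mathbb C^d$.

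Choose a nonzero $q\in Q$ whose order of vanishing $\ell$ at $x_*$ is least. By Step 3, $\ell\ge1$. Let $q_\ell$ be the lowest homogeneous term of $q$ in $x-x_*$. For some $s$, the polynomial $(\Gamma_s^-x_*)\cdot\nabla q_\ell$ is nonzero. The element of $Q$ given by (12) then vanishes at $x_*$ to order exactly $\ell-1$. This contradicts the choice of $q$. ∎

**From brackets to stimuli.** The remaining argument is standard in control theory (cf. Sussmann and Jurdjevic 1972; Sontag 1992), and we include it for completeness. Write $f=X_{G_A}$ and $g=X_G$. By the Lemma, finitely many brackets $[X_1,[\dots,[X_\ell,g]]]$ with $X_i\in\{f,g\}$ and $\ell\ge0$ span $\mathcal P_k$ at zero. They then span at every point of a neighborhood of zero. Choose $t_*\in(0,t_0)$ so that all solutions stay in this neighborhood until time $t_*$.

For a step function $u$ with values in $(u_-,u_+)$, let $\Phi(t,s)$ be the transition matrix of the linearization along the solution $\psi$. Put

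$$V(t,u)=\operatorname{span}\{\Phi(0,s)g(\psi(s)):0\le s\le t\}.$$

Choose $t_1<t_*$ and $u$ so that $V=V(t_1,u)$ has the largest possible dimension. No short extension of $u$ can enlarge $V$.

Extend $u$ by values $u_1,\dots,u_\ell$ for short durations $s_1,\dots,s_\ell$, ending at time $t$. Then $\Phi(t_1,t)g(\psi(t))$ lies in the fixed subspace $\Phi(t_1,0)V$. Differentiating once in each duration at zero shows that this subspace contains

$$[f+u_1g,[\dots,[f+u_\ell g,g]]](\psi(t_1)).$$

Comparing coefficients of the $u_i$, we see that it contains all the spanning brackets. Hence $V=\mathcal P_k$.

Extend $u$ to $[0,t_0)$ by an interior constant. The derivative of $\psi(t_0)$ in the direction of a step function $v$ is

$$\Phi(t_0,0)\int_0^{t_0}\Phi(0,s)g(\psi(s))\,v(s)\,ds.$$

Since $V=\mathcal P_k$, these derivatives fill $\mathcal P_k$. Choose $v_1,\dots,v_{D_k}$ that give a basis. Let $\Psi(w,\varepsilon)$ be the state of (5) at time $t_0$ under $u+\sum_iw_iv_i$, which is admissible for small $w$.

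The map $(w,\varepsilon)\mapsto(\Psi(w,\varepsilon),\varepsilon)$ is smooth and has an invertible derivative at $(0,0)$. Its local inverse is defined on $\mathcal B\times(-\varepsilon_0,\varepsilon_0)$ for some ball $\mathcal B$ and some $\varepsilon_0>0$. Taking $I_\chi=\log\big(u+\sum_iw_i(\chi,\varepsilon)v_i\big)$ proves Proposition 3. ∎

### Appendix D: networks

Theorems 1 and 2 were deduced from Propositions 1–3 and the boundedness of $\psi$, so it suffices to check these. In (3), (5) and the mean-field equation, the term containing $u$ becomes a sum of terms with data $(u_i,C_i,\beta_i)$. The outputs are $\hat r_i=u_ie^{K(\beta_i)}$. At $\varepsilon=0$, equation (5) is still triangular.

*Accuracy.* Under the assumptions of Theorem 3, all the $\lambda_i$ and the mean-field rates are bounded. The total spike count is thus dominated by a Poisson variable with mean $O(1/\varepsilon)$. The rest of Appendix A applies with one martingale and one copy of (7) for each neuron.

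*Observability.* Put $\beta_{i,s}=e^{-A^\top s}\beta_i$ and $C_{i,s}=e^{As}C_i$. Equality of all $M$ mean-field rates gives $\dot v=-Av$ with $\beta_i\cdot v\equiv0$ for every $i$, so again $\mu=\mu'$. The rates $\bar\lambda_i$ can be varied independently. Hence $U$ is invariant under the operator $B_1$ of each neuron, and $Z$ contains every $\beta_{i,s}$. Implication (8) holds for each pair $(C_{i,s},\beta_{i,s})$.

For $\eta=\sum_j\beta_{l_j,s_j}$ we have $C_{i,s}\cdot\eta=\sum_jH_{l_ji}(s_j-s)$. This is not identically zero, because each coupling filter is nonzero and decays. So $Z$ contains all such sums. The vectors $\beta_{i,s}$ together span $\mathbb R^d$, and $p=0$ follows as before.

*Reachability.* Let $G^i=e^{\beta_i\cdot z}(e^{C_i\cdot\theta}-1)$. Let $\mathcal L$ be the smallest space that contains every $G^i$ and is invariant under bracketing with $G_A$ and with each $G^i$. Steps 1 and 2 of the Lemma give (10) and (12) for each neuron. Step 3 shows that $Q$ vanishes at $x_*=\Pi C_1$, where $C_1$ is the vector of the first neuron. In Step 4, the field of neuron $l$ takes the value

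$$\Gamma_{l,s}^-x_*=(\beta_l^\top e^{-As}\Pi C_1)\,C_{l,s}.$$

The scalar factor is not identically zero, because $H_{l1}$ contains the fastest mode. As $l$ and $s$ vary, these vectors span $\mathbb C^d$, and the Lemma follows.

Finally, define $V(t,u)$ using all the fields $g_i=X_{G^i}$, and replace $f+ug$ by $f+\sum_iu_ig_i$. The last part of Appendix C then applies with vector-valued step functions. This proves Theorem 3. ∎
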